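# A constant skew-symmetric interaction removes energy barriers from the convergence rate of ensemble Langevin sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient Langevin dynamics (SGLD) converges slowly when the target $\pi\propto e^{-\beta U}$ has several modes. Futami, Sato and Sugiyama (2020) coupled $N$ chains through a constant skew-symmetric matrix. The rate they guarantee is at least that of independent chains, but it is still exponentially small in $\beta$. We show that the same algorithm can converge at a rate that contains no energy barrier. For a non-convex real-analytic potential with a non-degenerate local minimum, suitable choices of $N$ and of the matrix achieve every rate below
$$\rho_*=\frac{\mathbb E_\pi\|\nabla U\|^2}{\beta\,\mathrm{Var}_\pi(U)}.$$
This number is at least inverse-polynomial in $\beta$ and the dimension, and it is the exact optimum of the resolvent rate over all ensembles and matrices. For the discretized algorithm we obtain a 2-Wasserstein bound with the same rate, whose error term is uniform in time. The proof uses the mechanism of Arnold diffusion to show that the slow modes of the ensemble are nearly functions of its total energy.

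## 1. Introduction

Bayesian computation often requires samples from $\pi\propto e^{-\beta U}$ on $\mathbb R^d$ with a non-convex $U$. SGLD (Welling & Teh, 2011; Raginsky et al., 2017) is a standard tool for this task. If $U$ has a barrier of height $\Delta$, its convergence rate is roughly $e^{-\beta\Delta}$, and running independent copies leaves that rate unchanged.

Futami, Sato and Sugiyama (2020), abbreviated FSS below, let the copies interact by applying a constant skew-symmetric matrix to their stacked gradients. Their main result, Theorem 4, bounds the 2-Wasserstein ($W_2$) error with a rate no worse than that of independent chains. They quantify the gain only for weak interactions. They leave open how large it can be and how the matrix should be chosen.

There is a reason to expect little. The added drift conserves energy, so for a fixed number of particles no matrix removes the Arrhenius factor. We show that this obstruction disappears for large ensembles, and that the relaxation of the total energy is the only one that remains.

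**Contributions.**

1. We prove that the supremum of the resolvent rate, over all ensemble sizes and constant skew-symmetric matrices, equals $\rho_*$ (Theorem 1).
2. For the algorithm of FSS and every $\rho<\rho_*$, we obtain the bound $W_2\le C\sqrt N(e^{-\rho kh}+\sqrt h)$ after $k$ steps of size $h$ (Theorem 2).
3. We show that $\rho_*\ge c/(\beta^3d)$, whereas in the presence of a barrier every fixed $N$ has an exponentially small resolvent rate (Proposition 2). The gain therefore comes from the ensemble.

These are results about convergence rates. The ensemble size, the interaction strength and the constant $C$ come from a compactness argument and are not explicit. We do not claim a reduction in the total number of gradient evaluations.

**Notations.** We write $\Pi=\pi^{\otimes N}$ and $H(x)=\sum_{j=1}^NU(x^{(j)})$. For functions, $\|\cdot\|$ is the norm of complex $L^2(\Pi)$ unless stated otherwise. The Dirichlet form is $\mathcal E(f)=\beta^{-1}\int\|\nabla f\|^2d\Pi$, with domain $H^1(\Pi)$. The letters $c,C$ denote positive constants that may change between lines.

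## 2. Preliminary

### 2.1. Ensemble SGLD and its known bound

Let $J\in\mathbb R^{Nd\times Nd}$ be skew-symmetric. Our $J$ is the product $\alpha J$ of FSS, so it includes the interaction strength. The dynamics and the algorithm are
$$dX_t=-(\mathrm{Id}+J)\nabla H(X_t)\,dt+\sqrt{2/\beta}\,dW_t,\tag{1}$$
$$X_{k+1}=X_k-h(\mathrm{Id}+J)\big(\hat g(X_k^{(j)},Q_k)\big)_{j=1}^N+\sqrt{2h/\beta}\,\epsilon_k .\tag{2}$$
The $\epsilon_k$ are standard Gaussian vectors, and the $Q_k$ are i.i.d. minibatches shared by all particles. These variables and $X_0$ are independent. We denote the law of $X_k$ by $\mu_k$.

**Assumption 1.** *(Smoothness, dissipativity, stochastic gradient) We have $U\ge0$, $\nabla U$ is $M$-Lipschitz, $x\cdot\nabla U(x)\ge m\|x\|^2-b$, and $\beta m\ge2$. The estimator $\hat g(x,Q)$ has mean $\nabla U(x)$ and variance at most $C(1+\|x\|^2)$.*

**Assumption 2.** *(Initial condition) The particles start independently from a law with bounded density relative to $\pi$.*

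**Assumption 3.** *(Landscape) $U$ is real-analytic, is not convex, and has a local minimum with positive definite Hessian.*

Assumption 1 follows from the assumptions of FSS. Assumption 2 replaces their initial condition, and a sufficiently narrow Gaussian satisfies both. Assumption 3 is additional. It holds, for example, for any non-log-concave finite Gaussian mixture with a common covariance and a non-degenerate mode.

Theorem 4 of FSS has the form
$$W_2(\mu_k,\Pi)<\sqrt N\Big(\sqrt{C_3'(kh+C_4')kh}+\sqrt{2\lambda C'}\,e^{-kh/(\beta\lambda)}\Big).\tag{3}$$
Here $C_3'=O(h+\delta)$, where $\delta$ measures the gradient noise, and $C_4'$ grows like $e^{c(kh)^2}$. The constant $\lambda$ is bounded by their single-chain logarithmic Sobolev estimate, which is exponential in $\beta+d$.

### 2.2. The resolvent rate

Put $\mathcal X_J=(J\nabla H)\cdot\nabla$. The generator of (1) is $\mathcal L_J=\beta^{-1}\Delta-\nabla H\cdot\nabla-\mathcal X_J$, and $P_t$ is its semigroup. Define the *resolvent rate*
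$$\Psi(J)=\inf\Big\{\|(\mathcal L_J-\mathrm i\omega)f\|:\ \omega\in\mathbb R,\ f\in\mathcal D(\mathcal L_J),\ \textstyle\int f\,d\Pi=0,\ \|f\|=1\Big\}.$$
Wei (2021, Theorem 1.3) proved that a contraction semigroup on a Hilbert space has norm at most $e^{\pi/2-\Psi t}$, where $\Psi$ is the corresponding infimum for its generator. Hence
$$\|P_tf\|\le e^{\pi/2-\Psi(J)t}\|f\|\qquad\text{whenever }\textstyle\int f\,d\Pi=0.\tag{4}$$
In particular, $\Psi(J)$ is a lower bound for the spectral gap studied by FSS. For every $N$, $\Psi(0)$ equals the single-chain gap $\rho_0$.

Under Assumption 1, $\pi$ satisfies a logarithmic Sobolev inequality (LSI) (Raginsky et al., 2017), and $\Pi$ satisfies it with the same constant. Together with Rellich's theorem, this makes the embedding $H^1(\Pi)\subset L^2(\Pi)$ compact.

## 3. Proposed interaction

### 3.1. Cells of three particles

Let $N=3n$ with $4\mid n$, and split the particles into $n$ *cells* of three. The energy of a cell is $K=U(x)+U(x')+U(x'')$.

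Given a 2-plane $P\subset\mathbb R^{3d}$, use orthonormal coordinates $w=(q,p)$ on $P$ and $y$ on $P^\perp$. The *cell flow* is
$$\dot q=\partial_pK,\qquad \dot p=-\partial_qK,\qquad\dot y=0.$$
We call a set *thin* if it is contained in a countable union of smooth hypersurfaces.

**Lemma 1.** *The plane $P$ can be chosen so that the following hold.*

*(a) For $y$ outside a closed thin set, both $\nabla_w^2K$ and $\nabla^2K$ are invertible at every critical point of $K(\cdot,y)$. These points form analytic branches, and the critical value of each branch has an invertible Hessian in $y$.*

*(b) Over a ball $O_s$ whose closure avoids that set, there is a branch of saddles $w_s(y)$ with value $V_s(y)$. It has a homoclinic orbit $\gamma(t;y)$ depending smoothly on $y$.*

*(c) Over a ball $O_m$ there is a branch of non-degenerate minima. Its value $V_m$ satisfies $\nabla^2V_m>0$ and has a critical point in $O_m$. Along this branch, $\ell(y)=\frac12\log\det\nabla_w^2K$ is not constant.*

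*(d) The set $\mathcal R$ of points on non-constant periodic orbits is open and has thin complement. The angular frequency $\Omega>0$ is analytic on $\mathcal R$ and is not constant on any open subset.*

The proof is in Appendix B.

### 3.2. The matrix

Let $(w_i,y_i)$ be the coordinates of cell $i$. For the whole ensemble, $y$ means $(y_1,\dots,y_n)$. Let $B$ be an invertible skew-symmetric matrix of the even size $n(3d-2)$. Define $J_{\varepsilon,\eta}$ by $\mathcal X_{J_{\varepsilon,\eta}}=\mathcal X_0+\varepsilon\mathcal X_1$, where
$$\mathcal X_0=\sum_i(\partial_{p_i}H\,\partial_{q_i}-\partial_{q_i}H\,\partial_{p_i}),\qquad
\mathcal X_1=\sum_{i,j}\mathrm{sgn}(i-j)\,\partial_{q_j}H\,\partial_{q_i}+\eta\,(B\nabla_yH)\cdot\nabla_y .\tag{5}$$
This is a constant skew-symmetric matrix. The proposed interaction is $J=\alpha J_{\varepsilon,\eta}$, with $B$ generic, $\eta$ small, $\varepsilon$ smaller, and $\alpha$ large.

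## 4. Theoretical properties

### 4.1. The optimal rate

**Theorem 1.** *Suppose that Assumptions 1 and 3 hold.*

*(i) $\Psi(J)\le\rho_*$ for every $N$ and every skew-symmetric $J$.*

*(ii) Let $0<\rho<\rho_*$. For every sufficiently large multiple $N$ of $12$ and almost every $B$, there are $\alpha,\varepsilon,\eta>0$ such that $\Psi(\alpha J_{\varepsilon,\eta})>\rho$.*

*Thus $\sup_{N,J}\Psi(J)=\rho_*$. For the matrices in (ii), the spectral gap exceeds $\rho$, and $\|P_tf\|\le e^{\pi/2-\rho t}\|f\|$ for all centered $f$.*

**Outline of the proof.** Part (i) holds because $\mathcal X_JH=0$.

For large $\alpha$, the only obstacles to a large rate are *eigenfunctions*, meaning $f\in H^1(\Pi)$ with $\mathcal X_Jf=\mathrm i\omega f$ for a real $\omega$. We do not need the flow of $\mathcal X_J$ to be ergodic. An $H^1$ function has traces on hypersurfaces, so it suffices to study the hypersurface on which one cell follows its homoclinic orbit.

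Each excursion of that cell transfers energy among all the other cells. This forces the trace to forget how the energy is shared. The coupling $B$ then forces it to forget $y$. The result is the following rigidity statement, whose constant is independent of $N$.

**Proposition 1.** *There is $C_0=C_0(U,\beta)$ such that the following holds for every $n$ divisible by $4$ and almost every $B$. Let $f_{\varepsilon,\eta}$ be eigenfunctions of $\mathcal X_0+\varepsilon\mathcal X_1$ with norm one and bounded $\mathcal E$. Let $f$ be a weak limit in $H^1(\Pi)$, taken along sequences $\varepsilon\to0$ and then $\eta\to0$. For every set $\mathcal G$ of four cells there is a function $\Phi$ such that*
$$\|f-\Phi(H_{\mathcal G^c})\|^2\le C_0\int\|\nabla_{\mathcal G}f\|^2d\Pi .$$
*Here $H_{\mathcal G^c}$ is the energy of the cells outside $\mathcal G$, and $\nabla_{\mathcal G}$ is the gradient in the cells of $\mathcal G$.*

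Among $n/4$ disjoint choices of $\mathcal G$, one makes the right-hand side $O(1/N)$. So $f$ is close to a function of the energy. A central limit argument shows that such a function has Rayleigh quotient at least $\rho_*-o(1)$. The details are in Appendices A–E.

### 4.2. The discretized algorithm

**Theorem 2.** *Suppose that Assumptions 1–3 hold, and let $0<\rho<\rho_*$. There are an integer $N_0$, a skew-symmetric $J_0\in\mathbb R^{N_0d\times N_0d}$, and $C,h_0>0$ with the following property. For every multiple $N$ of $N_0$, algorithm (2) with $J=\mathrm{diag}(J_0,\dots,J_0)$ satisfies*
$$W_2(\mu_k,\Pi)\le C\sqrt N\big(e^{-\rho kh}+\sqrt h\big)\qquad\text{for all }k\ge0,\ 0<h\le h_0.\tag{6}$$
*Consequently, every $L_f$-Lipschitz function $f$ on $\mathbb R^d$ satisfies*
$$\Big|\mathbb E\frac1N\sum_jf(X_k^{(j)})-\int f\,d\pi\Big|\le CL_f\big(e^{-\rho kh}+\sqrt h\big).$$

The proof is in Appendix F.

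**Comparison with (3).** The exponent $1/(\beta\lambda)$ is replaced by any $\rho<\rho_*$. The error term no longer grows with $kh$, and it vanishes as $h\to0$ at a fixed minibatch size. Theorem 11 in the appendix of FSS is also uniform in time, but its guaranteed rate remains exponentially small and its error has order $\sqrt{h+\delta}$.

### 4.3. Comparison with independent chains and small ensembles

Since $\rho_*$ is the Rayleigh quotient of $U$, we always have $\rho_*\ge\rho_0$. At low temperature their ratio is exponentially large.

**Proposition 2.** *Suppose that Assumptions 1 and 3 hold.*

*(a) $\rho_*\ge c/(\beta^3d)$, where $c$ depends only on $m,b,M,U(0)$ and $\|\nabla U(0)\|$. If $U$ has a unique global minimizer $x_*$ and $\nabla^2U(x_*)>0$, then $\rho_*\to2\,\mathrm{tr}\nabla^2U(x_*)/d$ as $\beta\to\infty$.*

*(b) Let $\mathcal W$ be a component of $\{U<u_1\}$ that misses some global minimizer, and put $\Delta=u_1-\min_{\mathcal W}U$. For each fixed $N$, $\sup_J\Psi(J)\le e^{-\beta\Delta+o(\beta)}$ as $\beta\to\infty$.*

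The proof is in Appendix A.

## 5. Related work

### 5.1. Skew-symmetric drifts

Hwang et al. (2005) showed that a measure-preserving drift cannot reduce the spectral gap. Lelièvre et al. (2013) found the optimal constant matrix for Gaussian targets. For non-convex targets, Hu et al. (2020) and Futami et al. (2021) developed the non-asymptotic analysis of skew-perturbed SGLD. The low-temperature results of Le Peutrec and Michel (2020) and Lee and Seo (2022) improve the Eyring–Kramers prefactor and leave the Arrhenius exponent unchanged. To our knowledge, no earlier result gives a barrier-free rate for a constant matrix.

The link between strong drifts and $H^1$ eigenfunctions is due to Constantin et al. (2008) and Franke et al. (2010). Lemma 2(b) below follows the argument of Wei (2021).

### 5.2. Other accelerated dynamics

Christie et al. (2023), Feng et al. (2026) and Gao et al. (2026) accelerate sampling with specially designed flows. These flows lie outside the class (1), so the ceiling $\rho_*$ does not apply to them. Lu et al. (2019) obtain barrier-independent rates by adding birth and death. Louis et al. (2026) drive the skew field by additional noise and prove rates for Gaussian targets.

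### 5.3. Hamiltonian instability

Energy transfer along homoclinic excursions goes back to Arnold (1964). We use the scattering map and its first-order expansion (Delshams et al., 2008), and passage estimates of exchange-lemma type (Jones & Tin, 2009). Steering slow variables by switching between fast periodic orbits is an idea of Gelfreich and Turaev (2008). Here these mechanisms are applied to Sobolev traces of eigenfunctions, which turns transport on a set of measure zero into a convergence rate.

## 6. Conclusion

A constant skew-symmetric interaction among sufficiently many particles can make ensemble Langevin dynamics relax almost as fast as its total energy. This gives the optimal resolvent rate, and the rate survives discretization with stochastic gradients. It remains open to bound the required ensemble size and interaction strength, and to remove analyticity.

## A. Basic properties of the resolvent rate

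The drift of (1) is smooth and globally Lipschitz, so $C_c^\infty$ is a core for $\mathcal L_J$. Hence $\mathrm{Re}\langle-\mathcal L_Jf,f\rangle=\mathcal E(f)$ on $\mathcal D(\mathcal L_J)$.

**Lemma 2.** *(a) If a real, non-constant $f\in H^1(\Pi)$ satisfies $\mathcal X_Jf=0$, then $\Psi(J)\le\mathcal E(f)/\mathrm{Var}_\Pi(f)$.*

*(b) If $\Psi(\alpha J)\le\rho$ for all $\alpha>0$, then $\mathcal X_J$ has a centered eigenfunction with $\|f\|=1$ and $\mathcal E(f)\le\rho$.*

*Proof.* (a) Center $f$ and put $u=(-\mathcal L_J)^{-1}f$. Then $\mathcal E(u)=\langle f,u\rangle\le\|f\|^2/\Psi(J)$. Since $\mathcal X_J$ is skew and kills $f$, we also have $\|f\|^2=\mathcal E(f,u)$. Apply the Cauchy–Schwarz inequality.

(b) Choose centered unit vectors $f_\alpha$ with $\|(\mathcal L_{\alpha J}-\mathrm i\omega_\alpha)f_\alpha\|\le\rho+1/\alpha$. Then $\mathcal E(f_\alpha)\le\rho+1/\alpha$. A subsequence converges, weakly in $H^1$ and strongly in $L^2$, to some $f$. For $\varphi\in C_c^\infty$ we have $\langle(\mathcal X_J+\mathrm i\omega_\alpha/\alpha)f_\alpha,\varphi\rangle=O(1/\alpha)$. As $f\ne0$, the ratio $\omega_\alpha/\alpha$ converges, and $f$ is an eigenfunction. ∎

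*Proof of Proposition 2.* (a) Integration by parts gives
$$\mathbb E_\pi[x\cdot\nabla U]=d/\beta,\qquad \mathbb E_\pi[\|x\|^2x\cdot\nabla U]=(d+2)\mathbb E_\pi\|x\|^2/\beta .$$
Dissipativity then yields $\mathbb E_\pi\|x\|^2\le Cd$ and $\mathbb E_\pi\|x\|^4\le Cd^2$. Thus $\mathrm{Var}_\pi U\le Cd^2$. By Cauchy–Schwarz, the first identity also gives $\mathbb E_\pi\|\nabla U\|^2\ge cd/\beta^2$. This proves the lower bound.

For the limit, Laplace's method gives $\beta\,\mathbb E_\pi\|\nabla U\|^2\to\mathrm{tr}\nabla^2U(x_*)$ and $\beta^2\mathrm{Var}_\pi U\to d/2$.

(b) Normalize $\min U=0$ and fix a small $\kappa>0$. Take a smooth $\chi$ equal to $1$ below $u_1-2\kappa$ and to $0$ above $u_1-\kappa$. Since $H\ge U(x^{(1)})$, the function $f=1_{\mathcal W}(x^{(1)})\chi(H)$ is smooth, and every $\mathcal X_J$ kills it. For large $\beta$,
$$\mathcal E(f)\le e^{-\beta(u_1-3\kappa)},\qquad \mathrm{Var}_\Pi f\ge\Pi(f=1)\,\Pi(f=0)\ge e^{-\beta(\min_{\mathcal W}U+\kappa)}.$$
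Apply Lemma 2(a) and let $\kappa\to0$. ∎

## B. Thin sets and the geometry of a cell

We use two sources of thin sets.

- If a smooth function vanishes to finite order at each of its zeros, its zero set is thin. Indeed, each zero is a regular zero of some derivative.
- The image of a real-analytic set under an analytic map is a countable union of submanifolds, by subanalytic stratification (Bierstone & Milman, 1988). It is therefore thin if it has measure zero.

**Lemma 3.** *If $F\in H^{1/2}_{\rm loc}$, $Z$ is a smooth vector field, and $ZF$ has thin support, then $ZF=0$.*

*Proof.* Suppose that the support is non-empty. By Baire's theorem, a non-empty relatively open part of it lies in one hypersurface. Localizing and flattening gives a non-zero element of $H^{-1/2}$ with compact support in a hyperplane. Its Fourier transform is a polynomial in the normal frequency. This is impossible because $\int_{\mathbb R}(1+t^2)^{-1/2}dt=\infty$. ∎

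*Proof of Lemma 1.* Let $x^\circ$ be the non-degenerate minimum. Choose $\hat x$ and a direction $v$ with $\partial_v^2U(\hat x)<0$, and put $P_0=\mathrm{span}\{(v,-v,0),(0,0,v)\}$.

For $P_0$, the point $(\hat x,\hat x,x^\circ)$ is a non-degenerate saddle of $K(\cdot,y)$. The point $(x^\circ,x^\circ,x^\circ)$ gives a branch of minima as in (c). This branch contains $(x,x,x^\circ)$ for $x$ near $x^\circ$, where $\det\nabla_w^2K$ is a constant multiple of $\partial_v^2U(x)$. The function $\partial_v^2U$ is analytic and takes both signs, so $\ell$ is not constant. These properties persist for $P$ near $P_0$.

Next, almost every affine 2-plane has the following three properties.

1. It misses $\{\nabla K=0\}$, which has codimension at least three.
2. $K$ is a Morse function on it, and $\nabla^2K$ is invertible at its critical points. To see this, consider the pairs (plane, critical point $x$) with $\nabla K(x)\ne0$. They form a bundle over an open subset of $\mathbb R^{3d}$, of total dimension $9d-6$. This is also the dimension of the space of planes. Sard's theorem for the projection to planes gives the Morse property. The pairs with $\det\nabla^2K(x)=0$ form a null set, whose projection is null.
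3. Its critical values are distinct. A motion of the plane can fix one critical point and displace another along $\nabla K$, which changes the difference of their values to first order.

By Fubini's theorem, we can choose $P$ near $P_0$ so that almost every $y$ has these properties. The set of $y$ where property 2 fails is closed, because the critical points are locally bounded. It is a null projection of an analytic set, so it is thin. The Hessian of a critical value is a Schur complement of $\nabla^2K$. This proves (a).

For a good $y$, the level set through the saddle is compact and contains no other critical point. An unstable branch must therefore return to the saddle. This persists for nearby $y$ and proves (b).

If $(w,y)\notin\mathcal R$, then $K(w,y)$ is a critical value of $K(\cdot,y)$. Such points form a null projection of an analytic set, hence a thin set. Openness of $\mathcal R$ and analyticity of $\Omega$ follow from the implicit function theorem. If the period equaled $T$ on an open set, the analytic time-$T$ map would be the identity on all of $\mathbb R^{3d}$. This contradicts (b), and (d) follows. ∎

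## C. Traces on the separatrix

Fix $\eta$ and a cell $a$. Write $f_\varepsilon=f_{\varepsilon,\eta}$, let $\mathrm i\omega_\varepsilon$ be its eigenvalue, and let $f_\eta$ be its limit as $\varepsilon\to0$. Along the flow of $\mathcal X_0+\varepsilon\mathcal X_1$, the function $f_\varepsilon$ is multiplied by $e^{\mathrm i\omega_\varepsilon t}$.

Near a periodic orbit of cell $i$ we use its energy $E_i$ and an angle $\theta_i$, with $\mathcal X_0\theta_i=\Omega_i(E_i,y_i)$. As in Lemma 2(b), $\omega_\varepsilon$ converges to some $\omega_0$, and $\mathcal X_0f_\eta=\mathrm i\omega_0f_\eta$. The Fourier coefficient of $f_\eta$ with index $k\ne0$ vanishes outside $\{k\cdot\Omega=\omega_0\}$, which is null by Lemma 1(d). Hence $\omega_0=0$, and $f_\eta$ is invariant under each cell flow separately.

Let $F_\eta\in H^{1/2}_{\rm loc}$ be the trace of $f_\eta$ on $\{y_a\in O_s,\ w_a=\gamma(t;y_a)\}$. It does not depend on $t$. On this hypersurface the total energy is
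$$e=V_s(y_a)+\sum_{i\ne a}E_i .$$

In this appendix the cells $i\ne a$ lie in $\mathcal R$. Put $I=((E_i)_{i\ne a},y)$ and $z=(\theta,I)$, so that $F_\eta$ locally depends only on $I$. Let $\bar g_i$ be the orbit average of $\nabla_{y_i}H$ for $i\neq a$, and put $\bar g_a=\nabla V_s(y_a)$. With $z(t)=(\theta+t\Omega,I)$, define
$$\bar{\mathcal X}=(B\bar g)\cdot\nabla_y+\sum_{i\ne a}\bar g_i\cdot(B\bar g)_i\,\partial_{E_i},$$
$$Y(z)=\int_{\mathbb R}\big[(\mathcal X_1I)(\gamma(t;y_a),z(t))-(\mathcal X_1I)(w_s(y_a),z(t))\big]dt .$$

**Lemma 4.** *(i) $\bar{\mathcal X}F_\eta=c_\eta F_\eta$ for a constant $c_\eta\in\mathbb C$.*

*(ii) Suppose that $Y\cdot\nabla_Ie=0$ and $\Omega\cdot\partial_\theta(Y\cdot\nabla_Ie)\ne0$ at a point $z_0$. Then $Y\cdot\nabla_IF_\eta=0$ near $z_0$, as a distribution on the hypersurface $\{Y\cdot\nabla_Ie=0\}$.*

*Proof.* Put $L=\log(1/\varepsilon)$, and let $\tilde O$ hide powers of $L$. An error is $O(\varepsilon^\infty)$ if it is $O(\varepsilon^A)$ for every $A$.

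Let $I$ range over a small ball, which we shrink finitely many times. Cut off $\mathcal X_1$ outside a slightly larger ball. Since $\dot I=O(\varepsilon)$, orbits followed for time $O(L)$ do not meet the cutoff. All $L^2$ norms in this proof are local and use Lebesgue measure.

**Step 1: normal form.** The manifold $\{w_a=w_s(y_a)\}$ is normally hyperbolic for $\mathcal X_0$, and tangent vectors to it grow at most linearly. We use the following consequence of Fenichel (1971, 1977). For any fixed order of differentiability and small $\varepsilon$, such a manifold persists together with its local stable and unstable manifolds and their fibers, and all of these depend smoothly on $\varepsilon$.

Straightening them gives coordinates in which
$$\dot u=\lambda_+u,\qquad\dot s=-\lambda_-s,\qquad\dot\zeta=Z_\varepsilon(\zeta)+us\,R .$$
Here $\lambda_\pm\ge c$ and $R$ are functions of $(u,s,\zeta,\varepsilon)$. At $\varepsilon=0$ we have $\zeta=z$, and $u,s$ depend only on cell $a$. Let $\psi_t$ be the flow of $Z_\varepsilon=(\Omega,0)+O(\varepsilon)$. For $|t|=O(L)$, its first two derivatives are $\tilde O(1)$.

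Fix a small $r$, and put $\Sigma_{\rm in}=\{s=r\}$ and $\Sigma_{\rm out}=\{u=r\}$. Choose the signs of $u,s$ so that $\gamma$ crosses both sections. We may assume $\gamma(0)\in\Sigma_{\rm in}$, because a change of time origin only shifts the angles in $Y$.

**Step 2: the excursion.** The point $(r,0,\zeta^-)\in\Sigma_{\rm out}$ reaches a point $x_1=(u,r,\zeta)\in\Sigma_{\rm in}$ after a bounded time $t_0$. Regard $u$, $t_0$ and $\zeta^-$ as functions of $\zeta$, and put $\sigma(\zeta)=\psi_{t_0}(\zeta^-)=\zeta+O(\varepsilon)$. We claim that
$$u=\varepsilon u_1(\zeta;\varepsilon),\qquad \sigma(\zeta)^I=\zeta^I-\varepsilon Y(\zeta)+O(\varepsilon^2),\tag{7}$$
where the superscript denotes the $I$-component and $u_1(\cdot;0)$ is a nowhere vanishing multiple of $Y\cdot\nabla_Ie$.

The point $x_1$ is backward asymptotic to the orbit of $(0,0,\sigma(\zeta))$. The point $x_2=(0,r,\zeta)$ is forward asymptotic to the orbit of $(0,0,\zeta)$. For a first integral $\varphi$ of $\mathcal X_0$, integrate $\dot\varphi=\varepsilon\mathcal X_1\varphi$ along these four half-orbits. This gives
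$$\varphi(x_1)-\varphi(x_2)+\varphi(0,0,\zeta)-\varphi(0,0,\sigma(\zeta))=\varepsilon\!\int_{\mathbb R}\!\big[\mathcal X_1\varphi(\gamma(t),z(t))-\mathcal X_1\varphi(w_s,z(t))\big]dt+O(\varepsilon^2).$$
For $\varphi=I$, the first difference is $O(\varepsilon^2)$, which gives the formula for $\sigma$. For $\varphi=H-e=K(w_a,y_a)-V_s(y_a)$, the second difference is $O(\varepsilon^2)$, and the integral equals $-Y\cdot\nabla_Ie$ because $\mathcal X_1H=0$. Since $\partial_u\varphi\ne0$ at $x_2$, this proves (7).

**Step 3: passage near the saddle.** Consider an orbit starting at $(e^v,r,\zeta)$. Suppose that it reaches $\Sigma_{\rm out}$ at time $T=T(v,\zeta)$, with $L\le T=O(L)$, and let $\zeta_{\rm out}$ be its last coordinate there. Along the orbit $s\le re^{-ct}$ and $u\le re^{-c(T-t)}$. Thus $us\le e^{-cT}$ and $\int(u+s)\,dt=O(r)$.

Write $\delta l$ for the variation of $(\log u,\log s)$. The linearized equations satisfy
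$$|\dot{\delta l}|\le C(u+s)|\delta l|+C|\delta\zeta|,\qquad \dot{\delta\zeta}=DZ_\varepsilon\,\delta\zeta+O(e^{-cT})(|\delta l|+|\delta\zeta|).$$
For a unit initial variation within $\Sigma_{\rm in}$, variation of constants and Gronwall's inequality give
$$\delta\zeta(t)=D\psi_t\,\delta\zeta(0)+\tilde O(e^{-cT}),\qquad \delta\log u(T)=(1+O(r))\,\delta v+\tilde O\big(|\delta\zeta(0)|+e^{-cT}\big).$$
The exit time varies by $-\delta\log u(T)/\lambda_+$. After decreasing $c$, we obtain
$$-C\le\partial_vT\le-c,\qquad\partial_\zeta T=\tilde O(1),\qquad\zeta_{\rm out}=\psi_{T(v,\zeta)}(\zeta)+O_{C^1}(e^{-cT}).\tag{8}$$

**Step 4: trace estimates.** Along the flow $f_\varepsilon$ changes only by a phase. Its restrictions to the two sections are therefore bounded in $H^1$. Put
$$F^{\rm in}_\varepsilon(\zeta)=f_\varepsilon(0,r,\zeta),\qquad F^{\rm out}_\varepsilon(\zeta)=f_\varepsilon(r,0,\zeta).$$
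These traces are bounded in $H^{1/2}$, and $F^{\rm out}_\varepsilon\to F_\eta$ in $L^2$ by compactness of the trace operator. The transition maps are local diffeomorphisms of the sections, so the flow identity for $f_\varepsilon$ also holds for traces on hypersurfaces within the sections.

We use two estimates. First, the fundamental theorem of calculus gives
$$\int\sup_{|s|\le\kappa}|f_\varepsilon(r,s,\zeta)-F^{\rm out}_\varepsilon(\zeta)|^2d\zeta\le C\kappa,\tag{9}$$
and the same holds on $\Sigma_{\rm in}$. Second, suppose that two maps $\phi_1,\phi_2$ differ by at most $\kappa$ and have image measures with density at most $D$. Then
$$\|F^{\rm out}_\varepsilon\circ\phi_1-F^{\rm out}_\varepsilon\circ\phi_2\|_{L^2}^2\le CD\kappa.\tag{10}$$
To prove (10), compare both values with the average over the ball of radius $\kappa$ about $\phi_1$, and use the double-integral form of the $H^{1/2}$ norm.

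**Step 5: proof of (i).** Fix a large $A$ and $T\in[AL,2AL]$. By (8), the points with passage time $T$ form a graph over $\zeta$, on which $\zeta\mapsto\zeta_{\rm out}$ is $O(\varepsilon^{cA})$-close to $\psi_T$ in $C^1$. Estimates (9) and (10) give
$$F^{\rm out}_\varepsilon\circ\psi_T=e^{\mathrm i\omega_\varepsilon T}F^{\rm in}_\varepsilon+O(\varepsilon^{cA})\quad\text{in }L^2,$$
with $c$ independent of $A$. Compare two values of $T$ and recall that $A$ is arbitrary. It follows that
$$F^{\rm out}_\varepsilon\circ\psi_t=e^{\mathrm i\omega_\varepsilon t}F^{\rm out}_\varepsilon+O(\varepsilon^\infty)\quad\text{in }L^2,\ \text{uniformly for }|t|=O(L).\tag{11}$$

The angle average of $\mathcal X_1I$ at $w_a=w_s$ is $\eta\bar{\mathcal X}I$, because $\partial_qK=-\dot p$ has zero orbit average. Test (11) at $t=1$ against a smooth compactly supported $\varphi(I)$, change variables, and divide by $\varepsilon$. Since $F_\eta$ does not depend on the angles,
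$$\frac{e^{\mathrm i\omega_\varepsilon}-1}{\varepsilon}\int F^{\rm out}_\varepsilon\varphi\,d\zeta\longrightarrow\eta\int(\bar{\mathcal X}F_\eta)\,\varphi\,d\zeta .$$
If $F_\eta\not\equiv0$, the scalar factor converges, and its limit does not depend on the chart. This proves (i).

**Step 6: proof of (ii).** Near $z_0$, parametrize $\{u_1(\cdot;\varepsilon)=0\}$ as $\Gamma_\varepsilon(\xi)$, where $\xi$ consists of $I$ and all angles but one. This hypersurface is transverse to $Z_\varepsilon$. Let $\tilde F_\varepsilon(\xi)$ be the average of $e^{-\mathrm i\omega_\varepsilon t}F^{\rm out}_\varepsilon(\psi_t\Gamma_\varepsilon(\xi))$ over a short fixed interval of $t$. Then $\tilde F_\varepsilon\to F_\eta$ in $L^2$, and (11) gives
$$F^{\rm out}_\varepsilon(\psi_t\Gamma_\varepsilon(\xi))=e^{\mathrm i\omega_\varepsilon t}\tilde F_\varepsilon(\xi)+O(\varepsilon^\infty)\quad\text{in }L^2(dt\,d\xi),\ |t|=O(L).\tag{12}$$

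Fix a large $A$ and let $v\in[-AL,-AL+1]$. There is a point $\zeta(v,\xi)$ on the orbit of $\Gamma_\varepsilon(\xi)$ at which $\varepsilon u_1=e^v$. It is $O(\varepsilon^{A-1})$-close to $\Gamma_\varepsilon(\xi)$ in $C^1$. We evaluate $f_\varepsilon$ at $x_1=(e^v,r,\zeta(v,\xi))$ in two ways, with errors measured in $L^2(dv\,d\xi)$.

*Backward in time.* Write $\sigma(\zeta(v,\xi))=\psi_{t'}\Gamma_\varepsilon(\xi')$. By (7), $t'=O(\varepsilon)$ and
$$\xi'=\xi-\varepsilon\hat Y(\xi)+O_{C^1}(\varepsilon^2),$$
where the $I$-component of $\hat Y$ is $Y$. We have $f_\varepsilon(x_1)=e^{\mathrm i\omega_\varepsilon t_0}F^{\rm out}_\varepsilon(\psi_{t'-t_0}\Gamma_\varepsilon(\xi'))$. The map $(v,\xi)\mapsto(t'-t_0,\xi')$ has image density $O(\varepsilon^{1-A})$, a loss that the error in (12) absorbs. Thus
$$f_\varepsilon(x_1)=e^{\mathrm i\omega_\varepsilon t'}\tilde F_\varepsilon(\xi')+O(\varepsilon^\infty).$$

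*Forward in time.* The passage time $T$ of $x_1$ is comparable to $AL$. By (8), $(v,\xi)\mapsto(T,\xi)$ is bi-Lipschitz with constants $\tilde O(1)$. So is $(t,\xi)\mapsto\psi_t\Gamma_\varepsilon(\xi)$ on short time intervals. Moreover, $\zeta_{\rm out}$ is $O(\varepsilon^{cA})$-close to $\psi_T\Gamma_\varepsilon(\xi)$ in $C^1$. Splitting the domain into $\tilde O(1)$ pieces shows that both of these last two maps have image density $\tilde O(1)$. Applying (9), (10) and (12) in turn gives
$$e^{\mathrm i\omega_\varepsilon T}f_\varepsilon(x_1)=e^{\mathrm i\omega_\varepsilon T}\tilde F_\varepsilon(\xi)+O(\varepsilon^{cA}).$$

Take $cA\ge2$. Since $\omega_\varepsilon t'=o(\varepsilon)$, the two evaluations give $\tilde F_\varepsilon(\xi')-\tilde F_\varepsilon(\xi)=o(\varepsilon)$. Test against a smooth compactly supported $\varphi(\xi)$, change variables, and divide by $\varepsilon$. The limit is $\int F_\eta\,\mathrm{div}(\hat Y\varphi)\,d\xi=0$. As $F_\eta$ depends only on $I$, this is (ii). ∎

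## D. Proof of Proposition 1

Call the four cells of $\mathcal G$ $a,1,2,3$. Let $F$ be the trace of $f$ on the separatrix of cell $a$. Then $F\in H^{1/2}_{\rm loc}$ and $F_\eta\to F$ in $L^2_{\rm loc}$. If $F\not\equiv0$, the constants $c_\eta$ converge. In either case
$$\bar{\mathcal X}F=c_0F\tag{13}$$
for some constant $c_0$, wherever all cells $i\ne a$ lie in $\mathcal R$.

### D.1. The trace does not depend on how the energy is shared

By (5), the $y$-components of $Y$ do not depend on the angles. The component $Y_{E_i}$ depends on no angle other than $\theta_i$. It equals $\mathsf m_i+O(\eta)$, where
$$\mathsf m_i(\theta_i,I)=\pm\int_{\mathbb R}\partial_qK(\theta_i+t\Omega_i,E_i,y_i)\,\kappa(t;y_a)\,dt,\qquad\kappa(t;y_a)=\partial_qK(\gamma(t;y_a),y_a).$$
The function $\mathsf m_i$ has mean zero in $\theta_i$.

We first show that the set where $\mathsf m_i(\cdot,I)\equiv0$ is thin. The function $\kappa$ is non-zero and decays exponentially, so its Fourier transform $\hat\kappa(\cdot;y_a)$ is analytic and non-zero. The function $\partial_qK$ is non-constant on each periodic orbit. Hence $\mathsf m_i(\cdot,I)\equiv0$ forces $\hat\kappa(k\Omega_i;y_a)=0$ for some integer $k\ne0$. By Lemma 1(d), each of these functions vanishes only to finite order, which proves the assertion.

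Fix $I_0$ outside these thin sets. By Sard's theorem, each $\mathsf m_i(\cdot,I_0)$ attains almost every value near zero with positive derivative. We can therefore choose angles with $\sum_i\mathsf m_i=0$ and $\partial_{\theta_i}\mathsf m_i>0$ for all $i$.

Since $Y\cdot\nabla_Ie=\sum_i\mathsf m_i+O(\eta)$, Lemma 4(ii) applies for all small $\eta$ over a fixed neighborhood of $I_0$. Solve $Y\cdot\nabla_Ie=0$ for $\theta_j$, and differentiate the identity $Y\cdot\nabla_IF_\eta=0$ in $\theta_i$. This gives
$$\partial_{\theta_i}Y_{E_i}\,(\partial_{E_i}-\partial_{E_j})F_\eta=0 .$$
Hence $(\partial_{E_i}-\partial_{E_j})F=0$ near $I_0$.

Let $\partial,\partial'$ be any two coordinate derivatives in $(w_i)_{i\ne a}$. We have shown that the smooth field $(\partial e)\partial'-(\partial'e)\partial$ kills $F$ outside a thin set. By Lemma 3 it kills $F$ everywhere, including where other cells lie on their own separatrices.

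Consequently, near each point with $\nabla_we\ne0$ we have $F=G(e,y)$. The germ $G$ is unchanged along any path with fixed $(e,y)$ on which $\nabla_we\ne0$.

### D.2. The trace does not depend on $y$

By dissipativity, $w\cdot\nabla_wK>0$ for large $\|w\|$, uniformly over $O_m$. So there is $E_0$ such that, over $O_m$, each level $E\ge E_0$ is a single periodic orbit bounding a disc. Call these orbits *outer*. For $i=1,2$, let $g_i^{\rm out}(E)$ be the value of $\bar g_i$ on them. We regard a vector belonging to one cell as a vector in the full $y$-space, and we write $\ell_i=\ell(y_i)$. Put
$$\mathcal U=\{y_a\in O_s,\ y_1,y_2,y_3\in O_m,\ E_1>4E_0\}.$$

**Three configurations with the same germ.** Take a point of $\mathcal U$ where no $y_i$ lies in the thin set of Lemma 1(a). Keep $(e,y)$ fixed and let cell 1 compensate all changes of energy.

Move each cell outside $\mathcal G$ downhill to a local minimum, whose branch has value $V_i(y_i)$. Then move cells 2 and 3 to the minima of Lemma 1(c). Cell 1 loses at most $2E_0$ in this process. Put $V_i=V_m(y_i)$ for $i=1,2,3$, and
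$$V=V_s(y_a)+\sum_{i\ne a}V_i,\qquad\tau=e-V .$$
Since $\tau+V_1>2E_0$, the following configurations are joined by paths on which cell 1 or cell 2 is always outer.

- (I) Cell 1 is outer, with energy $\tau+V_1$.
- (II) Cell 2 is outer, with energy $\tau+V_2$.
- (III) Both are outer, with $E_1+E_2=\tau+V_1+V_2$.

In each case the remaining cells other than $a$ sit at their minima. All three configurations carry the same germ $G$.

**Equations for $G$.** We have $\bar{\mathcal X}e=\bar g\cdot B\bar g=0$. So (13) reads
$$(B\bar g)\cdot\nabla_yG=c_0G\tag{14}$$
for every allocation of energy to periodic orbits near (I), (II) or (III). The allocation may depend smoothly on $(e,y)$, because $G$ does not depend on it. For smooth fields $\phi(e,y)$ and $\phi'(e,y)$, write $\phi\equiv\phi'$ if $(B(\phi-\phi'))\cdot\nabla_yG=0$.

If $\mathcal A(E,y)$ is the area enclosed by an orbit, then $\bar g_i=-\nabla_y\mathcal A/\partial_E\mathcal A$. Near a minimum, at energy $V_i+t$, the area is smooth in $(t,y)$ and equals $2\pi t(\det\nabla_w^2K)^{-1/2}+O(t^2)$. Thus (14) extends to $t=0$, where $\bar g_i=\nabla V_i$. For $i=1,2,3$ we get
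$$\bar g_i=\nabla V_i+t\nabla\ell_i+O(t^2).$$

In (III), pass an energy $t$ from cell 1 or cell 2 to cell 3, and differentiate (14) at $t=0$. This gives
$$\partial_Eg_1^{\rm out}(E)\equiv\nabla\ell_3\equiv\partial_Eg_2^{\rm out}(E).\tag{15}$$
Each relation holds on an interval of $E$, and hence for all $E>E_0$ by analyticity in $E$. Exciting cell 1 in (II) and cell 2 in (I) then gives
$$\phi_1:=\nabla\ell_1-\nabla\ell_3\equiv0,\qquad\phi_2:=\nabla\ell_2-\nabla\ell_3\equiv0 .$$
Now form the combination (I) + (II) − (III) of the equations (14), and integrate (15). We find that (14) holds with $\bar g$ replaced by
$$\tilde g=\nabla V+(e-V)\nabla\ell_3 .$$
Taking a commutator shows that $\phi\equiv0$ implies $\mathcal T\phi\equiv0$, where
$$\mathcal T\phi=(D_y\phi)B\tilde g-(D_y\tilde g)B\phi .$$

**A rank computation.** We verify a Kalman-type rank condition for one choice of $(e,y,B)$. Work on a product of balls carrying the chosen branches, with factors $O_s$ and $O_m$ for the cells of $\mathcal G$. The matrix $S=\nabla^2V$ is invertible by Lemma 1. Put $[\phi,\phi']=\phi\cdot S^{-1}\phi'$ and $g=\nabla V$.

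For $i=1,2,3$ we have $[\nabla\ell_i,g]=\chi(y_i)$, where $\chi=\nabla\ell\cdot(\nabla^2V_m)^{-1}\nabla V_m$. Near the critical point of $V_m$, use the coordinate $\xi=\nabla V_m$. Then $\chi=\xi\cdot\nabla_\xi\ell$. This vanishes at $\xi=0$, but it does not vanish identically because $\ell$ is not constant. So $\chi$ is non-constant. Also, $[g,g]$ is a non-constant function of $y_1$. By analyticity there is a point $y^*$ at which
$$[g,g]\ne0,\qquad[\phi_2,g]\ne0,\qquad\nabla\ell_1\ne0 .$$

Subtract a constant multiple of $\phi_2$ from $\phi_1$ to obtain a field $\phi$ with $[\phi,g]=0$ at $y^*$. There $\phi$ is non-zero and is supported on cells $1,2,3$, so $[\phi,\phi]>0$. Put $n'=n(3d-2)$. Extend $v_0=g$ and $v_1=\phi$ to a $[\cdot,\cdot]$-orthogonal basis $v_0,\dots,v_{n'-1}$ with $[v_k,v_k]\ne0$, and define
$$B^*=S^{-1}\sum_{k=1}^{n'-2}\big(v_{k+1}v_k^\top-v_kv_{k+1}^\top\big)S^{-1}.$$
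This matrix is skew-symmetric, and $B^*g=0$. At $(e,y,B)=(V(y^*),y^*,B^*)$, the operator $\mathcal T$ therefore acts on the values of fields as $-SB^*$. This matrix is tridiagonal on $v_1,\dots,v_{n'-1}$, with non-zero off-diagonal entries. Hence
$$\det(\phi,\mathcal T\phi,\dots,\mathcal T^{n'-2}\phi,\phi_2)\ne0$$
at that point.

The determinant is polynomial in $B$ and analytic in $(e,y)$. For almost every $B$, its zero set in $(e,y)$ is therefore thin. Balls with rational centers and radii suffice for the cells outside $\mathcal G$, so there are only countably many choices of cells, balls and branches. Almost every $B$ is invertible and works for all of them.

For such $B$, $\nabla_yG=0$ outside a thin subset of $\mathcal U$. Differentiation in $y$ at fixed $e$, with cell 1 compensating, is given by smooth vector fields on $\mathcal U$. Lemma 3 removes the thin set. Thus $F$ is locally a function of $e$ alone throughout $\mathcal U$.

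### D.3. From the trace to the function

Let $x_{\min}$ be a global minimizer of $U$. By dissipativity, $(x-x_{\min})\cdot\nabla U(x)>0$ outside a ball about $x_{\min}$. Along the segment from any $x$ to $x_{\min}$, the value of $U$ therefore never exceeds $U(x)+C_1$, where $C_1$ depends only on $U$.

Let $\mathcal U'\subset\mathcal U$ be defined by $E_2,E_3<E_0$ and $E_1>4E_0+C_2$. Starting from a point of $\mathcal U'$, move the particles outside $\mathcal G$ to $x_{\min}$ one at a time. Then move $y_a$, $y_1$ and cells 2 and 3 to fixed reference positions. Cell 1 compensates throughout.

Each completed move of an outside particle can only raise $E_1$. Hence the path stays in $\mathcal U$ for a constant $C_2$ that is independent of $N$. The endpoint is determined by $e$, up to the angle of cell 1. Therefore $F=\hat G(e)$ on $\mathcal U'$ for a single function $\hat G$.

The conditions defining $\mathcal U'$ involve only the cells of $\mathcal G$. Fix a probability measure $\nu$ on the hypersurface $\{w_a=\gamma(0;y_a)\}\subset\mathbb R^{12d}$, with a smooth density compactly supported where these conditions hold. Then
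$$\int f\,d\nu=\int\hat G(H_{\mathcal G}+H_{\mathcal G^c})\,d\nu=:\Phi(H_{\mathcal G^c}).$$
The trace and Poincaré inequalities on $\mathbb R^{12d}$ give
$$\Big\|\varphi-\int\varphi\,d\nu\Big\|^2_{L^2(\pi^{\otimes12})}\le C_0\int\|\nabla\varphi\|^2d\pi^{\otimes12},$$
with $C_0$ independent of $N$. Apply this to $f$ with the other particles fixed, and then integrate over them. ∎

## E. Proof of Theorem 1

**Lemma 5.** *Let $S$ be the standardized sum of $U(x^{(j)})$ over $N'=N-12$ of the particles. Along a sequence $N\to\infty$, let $f=f_N$ be centered, with $\|f\|=1$, $\mathcal E(f)\le\rho$ and $\|f-\Phi_N(S)\|\to0$. Then $\rho\ge\rho_*$.*

*Proof.* Expectations are under $\Pi$. By the law of large numbers, $\beta^{-1}\|\nabla S\|^2\to\rho_*$ in $L^2$. Since $\mathcal E(S)=\rho_*$, we can write
$$-\mathcal L_0S=\rho_*S+R,\qquad R=N'^{-1/2}\sum_jr(x^{(j)}),$$
where $r\in L^2(\pi)$ is orthogonal to $1$ and $U$.

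We first show that $\mathbb E[R\mid S]\to0$ in $L^2$. By conditioning and approximation, we may take $r$ to be a bounded, compactly supported function of $U$, still orthogonal to $1$ and $U$. Let $p$ be the density of $U$ under $\pi$. The two orthogonality relations give $rp=k''$ for a compactly supported function $k$. Therefore
$$\mathbb E\big|\mathbb E[R\mid S]\big|=\sqrt{N'}\,\big\|k''*p^{*(N'-1)}\big\|_{L^1}.$$
We have $p\ge cp_1$ for some smooth probability density $p_1$ with finite Fisher information. The Fisher information of $p_1^{*j}$ is $O(1/j)$, so $\|(p_1^{*j})'\|_{L^1}=O(j^{-1/2})$ and $\|(p_1^{*j})''\|_{L^1}=O(1/j)$. Expanding $p^{*(N'-1)}$ binomially shows that the last display is $O(N^{-1/2})$. The fourth moment of $R$ is bounded, so the convergence also holds in $L^2$.

Let $\varphi$ be any function with $|\varphi|,|\varphi'|\le C_A$. Integration by parts gives
$$\beta^{-1}\mathbb E[\varphi(S)\nabla f\cdot\nabla S]=\mathbb E\big[f\big(\varphi(S)(\rho_*S+R)-\beta^{-1}\varphi'(S)\|\nabla S\|^2\big)\big].$$
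The term containing $R$ tends to zero, because $f$ is close to a function of $S$. Thus, uniformly over such $\varphi$,
$$\rho_*\big|\mathbb E[f\,(S\varphi(S)-\varphi'(S))]\big|\le\sqrt{\rho\rho_*}\,\|\varphi(S)\|+o(1).\tag{16}$$

Let $\psi=\overline{\Phi_N}\min(1,A/|\Phi_N|)$, and let $Z$ be standard Gaussian. Take for $\varphi$ the bounded solution of Stein's equation
$$s\varphi(s)-\varphi'(s)=\psi(s)-\mathbb E\psi(Z).$$
It satisfies $|\varphi|,|\varphi'|\le CA$. A Hermite expansion gives $\mathbb E|\varphi(Z)|^2\le\mathbb E|\psi(Z)|^2$. Since $U$ has a density and finite variance under $\pi$, Prokhorov's local limit theorem gives $S\to Z$ in total variation. Hence $\|\varphi(S)\|\le1+o(1)$.

The LSI makes $|f|^2$ uniformly integrable, uniformly in $N$. So $|\mathbb E[f\psi(S)]|\ge1-\kappa_A-o(1)$, where $\kappa_A\to0$ as $A\to\infty$. Now (16) gives $\rho_*(1-\kappa_A)\le\sqrt{\rho\rho_*}$. Let $A\to\infty$. ∎

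*Proof of Theorem 1.* Part (i) is Lemma 2(a) with $f=H$.

Suppose that (ii) fails. Then, for infinitely many $N$, there is a matrix $B$ covered by Proposition 1 such that $\Psi(\alpha J_{\varepsilon,\eta})\le\rho$ for all $\alpha,\varepsilon,\eta$. Lemma 2(b) provides centered unit eigenfunctions with $\mathcal E\le\rho$. By compactness, they have an iterated limit $f$ that is centered and has $\|f\|=1$ and $\mathcal E(f)\le\rho$.

Split the cells into $N/12$ groups of four. One group $\mathcal G$ has $\int\|\nabla_{\mathcal G}f\|^2d\Pi\le12\beta\rho/N$. Proposition 1 gives
$$\|f-\Phi(H_{\mathcal G^c})\|^2\le12C_0\beta\rho/N .$$
Lemma 5 then gives $\rho\ge\rho_*$, a contradiction. The remaining assertions follow from (4). ∎

## F. Proof of Theorem 2

Choose $N_0$ and $J_0$ with $\Psi(J_0)>\rho$. We first take $N=N_0$, and constants may depend on $N_0$ and $J_0$. Let $\mu_k^Q$ be the law of $X_k$ given the minibatches, and let $\|\cdot\|_Q$ be the $L^2$ norm over the minibatches. Put $\nu_t=\mu_0P_t$.

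**Moments and finite-time error.** Assumption 1 gives $c\|x\|^2-C\le H\le C(1+\|x\|^2)$ and $\|\nabla H\|^2\ge cH-C$. Since $\nabla H\cdot J_0\nabla H=0$, Taylor's formula gives
$$\mathbb E[H(X_{k+1})\mid X_k]\le(1-ch+Ch^2)H(X_k)+Ch .$$
Hence $\sup_k\mathbb E\|X_k\|^2\le C$ for $h\le h_0$.

Start (1) from $X_k$ and couple it synchronously with (2). Over a bounded time interval the gradient errors sum to a martingale with second moment $O(h)$. Gronwall's inequality gives
$$\big\|W_2(\mu^Q_{k+j},\mu_k^QP_{jh})\big\|_Q\le C_T\sqrt h\qquad(jh\le T+1).\tag{17}$$
For Lipschitz drift, Girsanov's theorem applied to a linear interpolation of the initial displacement gives
$$\mathrm{KL}(\mu P_1\,\|\,\mu'P_1)\le CW_2^2(\mu,\mu').\tag{18}$$

**Contraction after mixing with $\Pi$.** For a probability measure $\mu$, write $\tilde\mu=(\mu+\Pi)/2$. By Assumption 2, $1/2\le d\tilde\nu_t/d\Pi\le C$ for all $t$. The Holley–Stroock lemma gives an LSI for $\tilde\nu_t$ with a uniform constant. The Otto–Villani theorem then gives $W_2^2(\cdot,\tilde\nu_t)\le C\,\mathrm{KL}(\cdot\|\tilde\nu_t)$ (Bakry et al., 2014).

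The relative entropy between two solutions of (1) decreases at $\beta^{-1}$ times their relative Fisher information. Combining these facts with (18), we obtain for every $\mu$ and all $s\ge0$, $t\ge1$,
$$W_2^2(\mu P_t,\tilde\nu_{s+t})\le Ce^{-ct}W_2^2(\mu,\tilde\nu_s).$$
Choose $T\ge1$ with $Ce^{-cT}\le1/4$, and an integer $j$ with $jh\in[T,T+1]$. Put $D_k=\|W_2(\tilde\mu_k^Q,\tilde\nu_{kh})\|_Q$. By (17),
$$D_{k+j}\le\tfrac12D_k+C\sqrt h,\qquad D_k\le C\sqrt h\quad(k<j).$$
Thus $\sup_kD_k\le C\sqrt h$. Applying (4) to the adjoint semigroup gives $W_2^2(\tilde\nu_t,\Pi)\le C\chi^2(\tilde\nu_t\|\Pi)\le Ce^{-2\rho t}$. Therefore
$$\big\|W_2(\tilde\mu_k^Q,\Pi)\big\|_Q\le C\big(e^{-\rho kh}+\sqrt h\big).\tag{19}$$

**Removing the mixture.** The function $\phi(r)=r\log r-r+1$ satisfies $\phi(r)\le C\phi((1+r)/2)$ on $[0,\infty)$. Hence $\mathrm{KL}(\mu\|\Pi)\le C\,\mathrm{KL}(\tilde\mu\|\Pi)$. For $t\in[1,2]$, (18) now gives
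$$W_2^2(\mu_k^QP_t,\Pi)\le C\,\mathrm{KL}(\tilde\mu_k^QP_t\|\Pi)\le CW_2^2(\tilde\mu_k^Q,\Pi).$$
Take $t$ to be a multiple of $h$, and use (17) and (19). This yields
$$\|W_2(\mu_k^Q,\Pi)\|_Q\le C(e^{-\rho kh}+\sqrt h)\qquad(kh\ge2).$$
For $kh<2$, the same bound follows from the moment estimate.

**General $N$.** Given the minibatches, the $N/N_0$ blocks are independent and identically distributed. The squared distance $W_2^2$ is additive over products and convex under mixtures, which gives (6). Finally, $x\mapsto N^{-1}\sum_jf(x^{(j)})$ is $L_f/\sqrt N$-Lipschitz, which gives the bias bound. ∎
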